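# Blind Critics for Deterministic Policy Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

A compatible critic yields the exact deterministic policy gradient even when it fits the action-value function badly. The standard compatible critic is built from the actor's Jacobian. The critics used with neural actors are usually *blind*: they are separate function approximators that see only the state and the action. We ask whether a blind critic, if made large enough, can be compatible with a neural actor. We prove that if any smooth blind critic is compatible, whatever its size or architecture, then so is a linear critic with polynomial features. This settles the question for multi-layer perceptrons with any transcendental analytic activation. A tanh actor has a compatible blind critic exactly when it has one hidden layer, no wider than the action. The obstruction is also quantitative. For a rectifier actor with one more hidden unit than action dimensions, gradient training of a smooth blind critic can need time exponential in the state dimension to recover a gradient that the standard critic finds in polynomial time.

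## 1. Introduction

A deterministic actor-critic algorithm improves its policy by following the action-gradient of a learnt critic. Errors in the critic normally bias this update. Silver et al. (2014) showed that the bias vanishes if the critic is a least-squares fit whose features come from the actor's Jacobian. The remaining error may be large, but it is orthogonal to every direction in which the actor can move.

These features change whenever the actor changes. NFQCA (Hafner and Riedmiller, 2011), DDPG (Lillicrap et al., 2016) and TD3 (Fujimoto et al., 2018) instead use a separate network with the state and action as inputs. Silver et al. noted that such a critic falls outside their theorem, and left open what its local optima do to the actor. Their conditions, however, are only sufficient. A separate critic can be far larger than the actor, and the action carries information about the actor's hidden units. Can some critic of this kind be compatible with a neural actor?

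Sometimes it can, and we determine when. Our main tool is a *polynomial critic theorem*, which holds for any analytic actor that begins with a linear layer and ends with an affine one. It reduces the search over all smooth critics, with any finite number of weights, to one algebraic test: the actor's Jacobian must be a polynomial in the state and the action.

We carry out this test for multi-layer perceptrons. For tanh units it succeeds exactly when there is a single hidden layer with at most as many units as the action has dimensions. The octopus arm controller of Silver et al. has this shape. If the critic must be an action-value function, rather than a direct estimate of the action-gradient, the test succeeds only for a single hidden unit.

Finally, we ask whether training can make a blind critic approximately compatible. When the first hidden layer is wider than the action, we construct problems on which gradient flow leaves the bias essentially unchanged for a superpolynomial time, and for an exponential time with rectifier actors. This happens even though the critic is given the true action-gradients as targets.

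## 2. Background

### 2.1. Preliminaries

We consider discounted Markov decision processes (MDPs) with a compact state space $\mathcal S\subset\mathbb R^d$ and actions in $\mathbb R^m$. An *actor* is a family of deterministic policies $\mu_\theta$, $\theta\in\mathbb R^n$, with $n\times m$ Jacobian $\nabla_\theta\mu_\theta(s)$. We scale the objective $J$ so that the discounted state distribution has mass one, and write $\mathbb E$ for expectation under it. Let

$$g(s)=\nabla_aQ^{\mu_\theta}(s,a)\big|_{a=\mu_\theta(s)}.$$

The deterministic policy gradient theorem (Silver et al., 2014) states that, under regularity conditions on the MDP,

$$\nabla_\theta J=\mathbb E\left[\nabla_\theta\mu_\theta(s)\,g(s)\right].\tag{1}$$

We consider only MDPs in which Equation 1 holds and $g$ is bounded. Our negative results use *memoryless* MDPs, in which each state is drawn afresh from a fixed distribution and the reward is $a^\top g(s)$ for a prescribed function $g$. For these, Equation 1 is immediate.

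Throughout, smooth means $C^\infty$, analytic means real analytic, and $|\cdot|$ is the Euclidean or Frobenius norm.

### 2.2. Compatible Function Approximation

A critic supplies an estimate $G^w(s,a)\in\mathbb R^m$ of the action-gradient, with weights $w\in\mathbb R^N$. We call it *scalar* if $G^w=\nabla_aQ^w$ for an action-value approximator $Q^w$. We also allow critics that output $G^w$ directly, as in Balduzzi and Ghifary (2015). The critic's error, and the bias it causes in Equation 1, are

$$\mathcal E(w)=\tfrac12\,\mathbb E\left|G^w(s,\mu_\theta(s))-g(s)\right|^2,$$

$$B(w)=\mathbb E\left[\nabla_\theta\mu_\theta(s)\left(G^w(s,\mu_\theta(s))-g(s)\right)\right].$$

The *standard critic* of Silver et al. has $G^w=\nabla_\theta\mu_\theta(s)^\top w$. In this case $B=\nabla\mathcal E$, so minimising the error removes the bias.

## 3. Compatibility of Blind Critics

A critic is *blind* if the function $(w,s,a)\mapsto G^w(s,a)$ does not involve $\theta$. Its weights are still trained on the current policy. It is *compatible at* $\theta$ if, in every MDP, $B(w)=0$ at every local minimum $w$ of $\mathcal E$.

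For linear critics, local minima are global. For nonlinear critics, global minima would be a poor substitute, since there are analytic networks of fixed size that are dense in the continuous functions (Maiorov and Pinkus, 1999).

In Sections 3 and 4, critics are smooth in $(w,s,a)$, and $\mathcal S$ is the closure of a bounded open set containing the origin. We first turn compatibility into a linear condition, and then into an algebraic one. Longer proofs are in the appendices.

### 3.1. Spanning the Actor's Jacobian

The *features* of a critic at $w$ are the functions $\psi_j=\partial G^w/\partial w_j$. They *span* $\theta$ if there is a matrix $C$, independent of $s$, such that

$$\frac{\partial\mu_\theta(s)}{\partial\theta_i}=\sum_{j=1}^NC_{ij}\,\psi_j(s,\mu_\theta(s))\qquad\text{for all }i\text{ and all }s\in\mathcal S.\tag{2}$$

**Lemma 1.** *Consider a smooth actor and a smooth blind critic.*

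1. *If the features at $w$ span $\theta$, then $B(w)=C\,\nabla\mathcal E(w)$ in every MDP.*
2. *If the critic is compatible at $\theta$, then its features at some $w\in\mathbb Q^N$ span $\theta$.*

Part 1 follows by substituting Equation 2 into the definition of $B$. Part 2 is proved in Appendix A.

For a linear critic, part 1 also gives a rate. Along the gradient flow $\dot w_t=-\nabla\mathcal E(w_t)$ of a convex quadratic, $|\nabla\mathcal E|^2$ is non-increasing and has integral at most $\mathcal E(w_0)$. Hence

$$|B(w_t)|\le\|C\|_{\rm op}\sqrt{\mathcal E(w_0)/t}.\tag{3}$$

The same bound holds for the standard critic, with $C=I$.

The matrix $C$ may depend on $\theta$, and the critic never needs to know it. For example, take $m=1$ and $\mu_\theta(s)=v\tanh(u^\top s+b)+c$ with $v\ne0$. At $a=\mu_\theta(s)$,

$$\partial_c\mu=1,\qquad\partial_v\mu=\frac{a-c}{v},\qquad\partial_b\mu=v-\frac{(a-c)^2}{v},\qquad\nabla_u\mu=s\,\partial_b\mu .$$

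So the general action-value function that is cubic in $a$ and affine in $s$ is compatible with all of these policies at once.

### 3.2. Polynomial Critic Theorem

We now consider actors of the form

$$\mu_\theta(s)=V H_\eta(Us)+c,\qquad\theta=(U,\eta,V,c)\in\mathbb R^n,\tag{4}$$

where $U$ and $V$ are matrices and $H_\eta(z)$ is any function analytic in $(\eta,z)$. The Jacobian is *polynomial at* $\theta$ if each $\partial\mu_\theta/\partial\theta_i$ equals $P_i(s,\mu_\theta(s))$ for some polynomial map $P_i$. A *polynomial critic* is a linear blind critic with finitely many features, all polynomial in $(s,a)$.

**Theorem 1 (Polynomial Critic Theorem).** *For an actor of the form of Equation 4, exactly one of the following holds.*

1. *Some polynomial critic is compatible at every $\theta$ in an open set of full measure, and the Jacobian is polynomial on that set.*
2. *Every smooth blind critic is incompatible at almost every $\theta$.*

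*The first case holds if and only if the Jacobian is polynomial on a set of positive measure. The same is true within the class of scalar critics, if each $P_i$ is required to be the action-gradient of a polynomial.*

The intuition is that the outer layers can shrink the graph of a policy towards any one of its points. A blind critic must then be compatible with arbitrarily small copies of that graph. At small scales only the leading Taylor terms of its features matter, and these are polynomials. Appendix B gives the proof, which needs only infinitely many scales rather than small ones.

## 4. Neural Actors

### 4.1. Multi-Layer Perceptrons

A multi-layer perceptron with $L\ge1$ hidden layers computes

$$h^0=s,\qquad h^l=\sigma(W^lh^{l-1}+b^l)\quad(1\le l\le L),\qquad\mu_\theta(s)=Vh^L+c .$$

All weights and biases are parameters, and $k$ denotes the width of the first hidden layer. An analytic function $\sigma$ is *transcendental* if no non-zero polynomial $P$ satisfies $P(z,\sigma(z))\equiv0$. Examples are tanh, logistic, softplus, GELU, SiLU and sine. We say that an actor *admits* a blind critic if the first case of Theorem 1 holds.

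**Theorem 2.** *Let $\sigma:\mathbb R\to\mathbb R$ be analytic and transcendental. For every state dimension $d$ and action dimension $m$, a multi-layer perceptron admits a blind critic if and only if*

1. *it has one hidden layer,*
2. *$k\le m$, and*
3. *$\sigma'(z)=P(z,\sigma(z))$ for some polynomial $P$.*

*It admits a scalar blind critic if and only if, in addition, $k=1$.*

*Proof of sufficiency.* For almost every $\theta$, the matrix $V$ has a left inverse $V^+$, and then the hidden layer is $h=V^+(a-c)$. Let $v_j$ be the columns of $V$, let $e_i$ be the coordinate vectors, and let $z=W^1s+b^1$. The parameter derivatives are

$$e_i,\qquad e_ih_j,\qquad v_jP(z_j,h_j),\qquad v_jP(z_j,h_j)\,s_l .$$

These are polynomial in $(s,a)$, so Theorem 1 applies.

If $k=1$, write $V=v$ and $y=v^\top(a-c)/|v|^2$. For any polynomial map $X(s,y)$, the polynomial

$$\int_0^{y}v^\top X(s,t)\,\mathrm dt+(a-c-vy)^\top X(s,y)$$

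has action-gradient $X(s,y)$ on the line $a=c+vy$. So the scalar form of Theorem 1 applies. $\square$

Necessity is proved in Appendix C. The hidden units are algebraically independent for a dense set of weights, while a polynomial Jacobian would allow too many of them to be recovered from the action.

The tanh and logistic functions satisfy condition 3. Transcendence cannot simply be dropped: with a polynomial activation the Jacobian is polynomial in $s$ alone, at any width and depth.

### 4.2. Bounded Actions

Suppose the output $x$ of the network is passed through a smooth diffeomorphism $o$ onto an open set of actions, such as a coordinatewise sigmoid. Features for the two actors correspond through

$$\tilde\psi(s,o(x))=Do(x)\,\psi(s,x),$$

and this correspondence preserves Equation 2. By Lemma 1, conditions 1–3 therefore also decide whether the new actor has a compatible blind critic.

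Silver et al. controlled an octopus arm with 20 action dimensions using 8 sigmoidal hidden units and sigmoidal outputs. An actor of this shape, with one logistic or tanh hidden layer, has a compatible blind critic. With 21 hidden units, or with a second hidden layer, it has no smooth one of any finite size.

## 5. Training a Blind Critic

Theorem 2 leaves open the possibility that training quickly makes the bias negligible. We now show that this can fail as soon as $k>m$.

### 5.1. Contextual Bandit

States are drawn independently and uniformly from the sphere of radius $\sqrt d$. We write the actor as $\mu(s)=F(Us)$. Here $U=W^1$ is a uniformly random $k\times d$ matrix with orthonormal rows, and $F:\mathbb R^k\to\mathbb R^m$ contains all the other weights and biases. We fix $F$ and let $d$ grow.

The actor is held fixed while the critic follows $\dot w_t=-\nabla\mathcal E(w_t)$. The critic and its initial weights $w_0$ do not depend on $U$. We call the critic *$M$-regular* if, for $|w-w_0|\le1$, all states, and all actions $F(z)$ with $|z|\le\sqrt d$:

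- $G^w(s,a)$ is bounded, Borel in $(s,a)$ and $C^3$ in $w$;
- its first three derivatives in $w$ have norm at most $M$.

There is no limit on the number of weights. For example, tanh critics of fixed depth, with polynomially bounded width and weights, have $M$ polynomial in $d$.

### 5.2. Lower Bound

We treat two kinds of actor. In each, $\beta$ will be the size of the bias and $\tau$ the time for which it persists.

**(a) Rectifier actors.** Here $\sigma(z)=\max(z,0)$. We assume that at some $z^*\in\mathbb R^k$, one first-layer unit has zero input, no other hidden unit does, and at least $m$ units in each hidden layer have positive input. This is automatic when $L=1$ and $k>m$. We put $\beta=c_0/d$ and $\tau=e^{c_0d}$.

**(b) Analytic actors.** Here $\sigma$ is analytic and transcendental, with bounded derivative. We fix any $p>0$ and put $\beta=c_0$ and $\tau=d^{\,p}$.

**Theorem 3.** *Let $k>m$, with any depth. In either case, for almost every choice of the weights of $F$, there are constants $c_0,C_0>0$, depending only on $F$ and $p$, such that the following holds for all large $d$.*

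*There is a bounded function $\epsilon:\mathbb R^k\to\mathbb R^m$ with $\mathbb E|\epsilon(Us)|^2=1$ such that every $M$-regular blind critic, trained in the memoryless MDP with*

$$g(s)=G^{w_0}(s,\mu(s))+\epsilon(Us),$$

*satisfies, with probability at least $1-2\tau^{-4}$ over $U$,*

$$|B(w_t)|\ge\beta-C_0M/\tau\qquad\text{for all }0\le t\le\tau/(2M).\tag{5}$$

*If a penalty $\frac\alpha2|w-w_0|^2$ with $\alpha>4M/\tau$ is added to $\mathcal E$, the bound holds for all $t\geq 0$.*

The proof is in Appendix D. It constructs a residual $\epsilon$ that is correlated with the actor's Jacobian, but is orthogonal to all low-degree polynomials of the state on the level sets of the policy.

The comparison is simplest when the critic starts with zero output, so that the MDP does not depend on the critic. In case (a) the true policy gradient then has norm at least $c_0/d$. By Equation 3, the standard critic started at zero finds it to any fixed relative accuracy in time $O(d^2)$. A blind critic with polynomial $M$ needs time $e^{\Omega(d)}$.

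The condition $k>m$ is sharp. For one tanh layer with $k\le m$ and $V$ of full rank, take as features the monomial maps of degree at most one in $s$ and at most two in $a$. Then $M=O(\sqrt d)$. The formulas in Section 4.1 give a block-diagonal matrix $C$ whose operator norm is independent of $d$ and $U$. By Equation 3, this blind critic matches the standard critic's bound up to a constant, in every MDP.

## 6. Discussion and Related Work

Compatible function approximation was introduced for stochastic policies by Sutton et al. (1999). Konda and Tsitsiklis (2003) require only that the critic's features span a subspace determined by the actor, and part 1 of Lemma 1 is the deterministic form of their condition. In these works, and in Silver et al. (2014), the features are allowed to depend on the actor's parameters.

For separate critics, D'Oro and Jaśkowski (2020) and Saglam and Kalogerias (2024) bound the error of a policy gradient estimate in terms of the critic's error. Those bounds are useful when the critic is accurate, whereas compatibility requires no accuracy. Both the failure of neural critics to meet the sufficient conditions of Silver et al. and the resulting risk of bias are well known. To our knowledge, no earlier result excludes compatible critics of arbitrary size and architecture, or identifies the threshold $k=m$.

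Balduzzi and Ghifary (2015) introduced a separate network that outputs the action-gradient. For linear and rectifier units, they state that for each unit of the actor, some reparameterisation of this network meets the compatibility conditions. Our definition concerns the whole policy gradient, at minima in the weights that are actually trained. Theorem 2 gives a new reason for their architecture: for one tanh layer with $2\le k\le m$, a direct gradient critic can be compatible and a scalar critic cannot.

Linear independence of hidden units is studied in work on identifiability (Vlačić and Bölcskei, 2019), and algebraic independence of exponentials is the subject of Ax (1971). We use the standard algebraic device of rescaling and keeping lowest-order terms, which covers all transcendental analytic activations at once.

The use of conditional moment matching and a random rotation comes from statistical query lower bounds (Damian et al., 2024; Diakonikolas et al., 2025). Lemma 3 is a spherical version of that argument, with constants that allow the number of moments to be proportional to $d$. Deducing slow training from concentration of gradients follows Shamir (2018). The new ingredient in Theorem 3 is that a residual hidden in this way can still carry the policy gradient.

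Our results have limits. They concern worst-case rewards, and they require critics that are smooth in their weights, which excludes rectifier critics. Theorem 3 concerns noiseless training with a fixed actor, in state dimension large relative to the actor's width. It does not apply to a procedure that first reconstructs the actor from its actions.

The obstruction disappears if the critic is shown the actor's hidden activations $h$. For a tanh network of any depth, backpropagation expresses the Jacobian as a polynomial of bounded degree in $(s,h)$. A fixed linear family of critics $a^\top P(s,h)$ is therefore compatible, without access to the actor's weights.

## 7. Conclusion

A blind critic can be compatible with an analytic neural actor only if a polynomial critic is. For tanh networks this happens exactly when there is one hidden layer, no wider than the action. When the first layer is wider, no smooth critic of finite size is compatible, and gradient training can leave a constant bias for longer than any polynomial in the state dimension.

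## A. Proof of Lemma 1, Part 2

Fix $\theta$ and let states be uniform on $\mathcal S$. The map $\Gamma(w)=G^w(\cdot,\mu_\theta(\cdot))$ is smooth from $\mathbb R^N$ to $L^2(\mathcal S;\mathbb R^m)$. Its derivative has maximal rank on a non-empty open set, so we can choose a rational $w_0$ in that set. Let $\Pi$ be the orthogonal projection onto $\mathcal F=\operatorname{range}D\Gamma(w_0)$, the span of the features along the policy.

Near $w_0$, the map $\Pi\Gamma$ is a submersion into $\mathcal F$. By maximality of the rank, $D\Gamma$ and $D(\Pi\Gamma)$ have the same kernel there. So $\Gamma$ is locally a smooth function of $\Pi\Gamma$, and

$$\Gamma(w)-\Gamma(w_0)=x+q(x),\qquad x\in\mathcal F,\quad q(x)\perp\mathcal F.$$

Since $q$ and its derivative vanish at zero, $\|q(x)\|\le K\|x\|^2$ locally, for some $K$.

Suppose the features at $w_0$ do not span $\theta$. Then $e=(I-\Pi)\,\partial\mu_\theta/\partial\theta_i$ is a non-zero smooth function for some $i$. Take the memoryless MDP with $g=\Gamma(w_0)+\delta e$. For small $\delta>0$ and all $w$ near $w_0$,

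$$2\mathcal E(w)-2\mathcal E(w_0)=\|x\|^2+\|q(x)\|^2-2\delta\langle q(x),e\rangle\ge(1-2\delta K\|e\|)\|x\|^2\ge0 .$$

Thus $w_0$ is a local minimum, while $B_i(w_0)=-\delta\|e\|^2\ne0$. $\square$

## B. Proof of Theorem 1

Let $\mathcal P$ be the set of $\theta$ at which the Jacobian is polynomial.

**Step 1: either $\mathcal P$ is null or case 1 holds.** Let $\mathcal P_D$ be the set of $\theta$ spanned by a basis of the polynomial maps of degree at most $D$, so that $\mathcal P=\bigcup_D\mathcal P_D$. Form the Gram matrix in $L^2(\mathcal S;\mathbb R^m)$ of this basis, evaluated along $\mu_\theta$. Form a second Gram matrix with the functions $\partial\mu_\theta/\partial\theta_i$ appended. Then $\theta\in\mathcal P_D$ exactly when the two ranks agree.

Both matrices are analytic in $\theta$, so both ranks take their maximal values on an open set of full measure. Hence $\mathcal P_D$ is either null or contains that set. If the latter occurs for some $D$, part 1 of Lemma 1 gives case 1.

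**Step 2: rescaling.** For $\lambda>0$ define

$$T_\lambda\theta=\big(U/\lambda,\ \eta,\ \lambda V,\ c+(1-\lambda)VH_\eta(0)\big).$$

This is a diffeomorphism of $\mathbb R^n$ with inverse $T_{1/\lambda}$. With $a_0=\mu_\theta(0)$,

$$\mu_{T_\lambda\theta}(\lambda s)=a_0+\lambda\big(\mu_\theta(s)-a_0\big).$$

Let $h(s)$ be the derivative of the policy at $\theta$ in a direction $(\dot U,\dot\eta,\dot V,\dot c)$. By Equation 4, the derivative at $T_\lambda\theta$ in the direction $(\dot U/\lambda^2,\dot\eta/\lambda,\dot V,\dot c)$, evaluated at $\lambda s$, is also $h(s)$.

Fix smooth features $\psi_1,\dots,\psi_N$ and let $\Omega$ be the set of parameters they span. It is Borel, by the same description in terms of ranks. If $T_\lambda\theta\in\Omega$, there are real numbers $c_j$ such that, for $s$ near zero,

$$h(s)=\sum_{j=1}^Nc_j\,\psi_j\big((0,a_0)+\lambda x(s)\big),\qquad x(s)=(s,\ \mu_\theta(s)-a_0).\tag{6}$$

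**Step 3: if $T_\lambda\theta\in\Omega$ for infinitely many $\lambda$, then $\theta\in\mathcal P$.** Let $P_{jq}$ be the homogeneous Taylor term of degree $q$ of $\psi_j$ at $(0,a_0)$. Taking formal Taylor series in $s$ in Equation 6 gives

$$h(s)=\sum_{j=1}^Nc_j\sum_{q\ge0}\lambda^qP_{jq}(x(s)).\tag{7}$$

Since $x(0)=0$, each Taylor coefficient involves only finitely many $q$. So Equation 7 is a linear system $A(\lambda)c=b$ with $N$ unknowns and countably many rows. The entries of $A$ are polynomials in $\lambda$, and $b$ is constant.

Let $r$ be the rank of $A$ over the field $\mathbb R(\lambda)$. At every value of $\lambda$ for which the system is solvable, all minors of $[A\mid b]$ of order $r+1$ vanish. There are infinitely many such values, so these minors vanish identically. The system therefore has a solution in rational functions $c_j(\lambda)$.

Expand these at zero as $c_j(\lambda)=\sum_{q\ge-D}c_{j,q}\lambda^q$, with a common $D\geq0$. Taking the coefficient of $\lambda^0$ in every row gives

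$$h(s)=\sum_{j=1}^N\sum_{q=0}^Dc_{j,-q}\,P_{jq}(x(s))$$

as formal series. Both sides are analytic on $\mathbb R^d$, so they are equal everywhere. The direction defining $h$ was arbitrary, and hence $\theta\in\mathcal P$.

**Step 4: if $\mathcal P$ is null then case 2 holds.** By Step 3, for almost every $\theta$ only finitely many $\lambda$ satisfy $T_\lambda\theta\in\Omega$. By Fubini's theorem, $T_\lambda^{-1}\Omega$ is null for some $\lambda$, and so $\Omega$ is null. By part 2 of Lemma 1, the set on which a given critic is compatible lies in a countable union of such sets.

For scalar critics, use action-gradients of polynomials in Step 1. In Step 3, $\psi_j=\nabla_a(\partial Q^w/\partial w_j)$, so every $P_{jq}$ is the action-gradient of a polynomial. The rest is unchanged. $\square$

## C. Proof of Necessity in Theorem 2

We work in the ring of analytic germs at the origin, which is an integral domain.

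**Lemma 2.** *Let $u$ be a non-zero germ with $u(0)=0$.*

1. *Let $(g_i)$ be countably many germs, linearly independent over $\mathbb R[u]$. Let $(f_j)$ be countably many germs of one variable, linearly independent over $\mathbb R$. For all but countably many $\lambda$, the products $g_i\,f_j(\lambda u)$ are linearly independent over $\mathbb R$.*
2. *Let $R$ be a finitely generated real algebra of germs containing $u$, and let $f$ be a transcendental germ of one variable. For all but countably many $\lambda$, $f(\lambda u)$ is transcendental over $R$.*

*Proof.* For part 1 it suffices to treat finite subfamilies. After a change of basis, $f_j(z)=z^{v_j}(1+O(z))$ with distinct $v_j$. The Taylor coefficients of $\lambda^{-v_j}g_if_j(\lambda u)$ are polynomials in $\lambda$. At $\lambda=0$ they are the coefficients of the germs $g_iu^{v_j}$, which are linearly independent. So some maximal minor is a non-zero polynomial in $\lambda$.

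For part 2, let $(g_i)$ be a maximal $\mathbb R[u]$-independent set of monomials in the generators of $R$. Every element of $R$, after multiplication by a non-zero element of $\mathbb R[u]$, lies in their $\mathbb R[u]$-span. For $\lambda\ne0$, a non-trivial polynomial relation for $f(\lambda u)$ over $R$ therefore gives a non-trivial real linear relation among the germs $g_i(\lambda u)^pf(\lambda u)^q$. The germs $z^pf(z)^q$ are linearly independent, so part 1 applies. $\square$

**Independence of the hidden units.** We claim that, for a dense set of $\theta$, the state coordinates and all hidden units are algebraically independent.

Treat the units in layer order. Let $R$ be generated by the state coordinates and the units already treated. Perturb the next unit so that its incoming weight vector $\xi$ is non-zero. Its input is $z_0+u$, where $z_0$ is constant and $u=\xi^\top(h^{l-1}(s)-h^{l-1}(0))$. By induction $u$ is a non-zero element of $R$. A small change of the unit's weights and bias replaces $u$ by $\lambda u$, for any $\lambda$ near 1. Part 2 of Lemma 2, with $f(z)=\sigma(z_0+z)$, completes the induction.

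Now suppose that the actor admits a blind critic. By Theorem 1 we can choose $\theta$ such that the Jacobian is polynomial in a neighbourhood of $\theta$, all weights are non-zero, and the above independence holds. Let $v_j$ be the columns of $V$.

**Condition 1.** Suppose $L\ge2$, and let $z$ be the input of the first unit in layer $L$. Then

$$\frac{\partial\mu}{\partial b^L_1}=v_1\sigma'(z),\qquad\frac{\partial\mu}{\partial W^L_{11}}=v_1\sigma'(z)\,h^{L-1}_1 .$$

The first is not identically zero, because $h^L_1$ is not constant. Dividing gives $h_1^{L-1}\in\mathbb R(s,\mu)\subseteq\mathbb R(s,h^L)$, which contradicts independence. So $L=1$, and we drop the layer index.

**Condition 2.** The derivatives with respect to $V$ show that $h_1,\dots,h_k\in\mathbb R[s,\mu]$. The field $\mathbb R(s,\mu)$ has transcendence degree at most $m$ over $\mathbb R(s)$, so $k\le m$.

**Condition 3.** Write $h_k=f(u)$, where $f(z)=\sigma(b_k+z)$ and $u$ is a non-zero linear function of $s$. The ring $R=\mathbb R[s,h_1,\dots,h_{k-1}]$ is a polynomial ring in which $u$ can be taken as one variable. Let $(g_i)$ be the monomials in the other variables, including 1.

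Scale the incoming weights of unit $k$ by $\lambda$. For all $\lambda$ near 1 the Jacobian remains polynomial, and the derivative with respect to $b_k$ gives

$$f'(\lambda u)\in R[f(\lambda u)]=\operatorname{span}_{\mathbb R}\{g_i\,(\lambda u)^pf(\lambda u)^q\}.$$

By part 1 of Lemma 2, $f'$ and the germs $z^pf^q$ must be linearly dependent. The germs $z^pf^q$ are independent, so $f'\in\mathbb R[z,f]$. Condition 3 follows by translation and analytic continuation.

**Scalar critics.** Suppose $k\ge2$ and the actor admits a scalar blind critic. Choose $\theta$ as above, using the scalar form of Theorem 1. The function $v_1h_2$ is a derivative of the policy in a direction of $V$. So it equals $\nabla_aq(s,\mu(s))$ for a polynomial $q$.

Put $\tilde q(s,y)=q(s,Vy+c)$. Then $\nabla_y\tilde q=V^\top v_1\,y_2$ at $y=h(s)$, and by algebraic independence this holds identically. Hence $\partial_{y_2}\partial_{y_1}\tilde q=|v_1|^2\neq0$, whereas $\partial_{y_1}\partial_{y_2}\tilde q=0$. This is a contradiction. $\square$

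## D. Proof of Theorem 3

The vector $z=Us$ has density $p_d(z)\propto(1-|z|^2/d)_+^{(d-k-2)/2}$. This converges to the standard Gaussian density uniformly on compact sets.

Call a bounded, compactly supported Borel function $f:\mathbb R^k\to\mathbb R$ *hidden to order $\ell$* if

$$\int f(z)\,P(z)\,\chi(F(z))\,\mathrm dz=0$$

for every polynomial $P$ of degree less than $\ell$ and every bounded Borel function $\chi$.

### D.1. Hidden Functions and Blind Features

**Lemma 3.** *Let $f$ be hidden to an even order $\ell\geq2$ and supported in $|z|\le R_0$. Let $d\ge\max(2k+2,R_0^4)$. For any vector-valued Borel function $\psi(s,a)$ with $|\psi|\le M$,*

$$\mathbb E_U\left|\,\mathbb E_s\!\left[\psi(s,F(Us))\,\frac{f(Us)}{p_d(Us)}\right]\right|^2\le M^2\|f\|_1^2\left(\frac{16\ell}{d}\right)^{\ell/2}.$$

*Proof.* We may assume $\|f\|_1=1$. Write $U=U_0O^\top$, where $U_0$ selects the first $k$ coordinates and $O$ is a uniformly random orthogonal matrix. Draw $z$ from the density $|f|$. Independently draw a uniform unit vector $\omega\in\mathbb R^{d-k}$, and put $x=(z,\sqrt{d-|z|^2}\,\omega)$. The inner expectation equals

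$$\mathbb E_x\left[\operatorname{sgn}f(z)\;\psi(Ox,F(z))\right].$$

Let $\nu_a$ be the conditional law of $x$ given $F(z)=a$, multiplied by $\operatorname{sgn}f(z)$. Averaging a polynomial in $x$ over $\omega$ gives a polynomial in $z$ of no higher degree. Since $f$ is hidden, $\nu_a$ annihilates all polynomials of degree less than $\ell$, for almost every $a$ under the law of $F(z)$. By Jensen's inequality it suffices to bound, for each such $a$,

$$I_a=\mathbb E_O\left|\int\psi(Ox,a)\,\nu_a(\mathrm dx)\right|^2 .$$

We use two standard facts about spherical harmonics (see Atkinson and Han, 2012, Chapter 2). Let $Z_j$ be the zonal polynomial of degree $j$ in dimension $d$, with $Z_j(1)=1$. First, orthogonality and the addition theorem give

$$\mathbb E_O\left[\psi(Ox,a)^\top\psi(Ox',a)\right]=\sum_{j\ge0}\kappa_jZ_j(x^\top x'/d).$$

Here $\kappa_j\geq0$ is the mean square of the degree $j$ component of $\psi(\cdot,a)$, so $\sum_j\kappa_j\le M^2$. Second, Laplace's formula states that

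$$Z_j(t)=\mathbb E\big(t+\mathrm i\,\xi\sqrt{1-t^2}\big)^j,$$

where $\xi$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. The bracket has modulus at most $\min(1,|t|+|\xi|)$. Hence $|Z_j(t)|\le\mathbb E(|t|+|\xi|)^\ell$ for all $j\ge\ell$.

Integrate the first identity against $\nu_a\otimes\nu_a$. The terms with $j<\ell$ vanish. Under $|\nu_a|\otimes|\nu_a|$, the vectors $\omega,\omega'$ are independent and uniform, and $|x^\top x'|/d\le R_0^2/d+|\omega^\top\omega'|$. A coordinate of a uniform unit vector in $\mathbb R^q$ has $\ell$th moment at most $(\ell-1)!!/q^{\ell/2}\le(\ell/q)^{\ell/2}$. Minkowski's inequality now gives

$$I_a\le M^2\left(\frac{R_0^2}{d}+\sqrt{\frac{\ell}{d-k}}+\sqrt{\frac{\ell}{d-1}}\right)^{\ell}\le M^2\left(4\sqrt{\ell/d}\right)^{\ell}.\qquad\square$$

### D.2. Hidden Functions That Carry the Gradient

**Lemma 4.** *In the setting of Theorem 3, for almost every choice of weights and every $\ell\geq1$, there are a function $f$ hidden to order $\ell$, a unit vector $e\in\mathbb R^m$ and a parameter $\vartheta$ of $F$ such that*

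$$\int f\;e^\top\partial_\vartheta F\,\mathrm dz\ \ge\ b_\ell\|f\|_2>0,\qquad|\partial_\vartheta F(z)|\le K(1+|z|),$$

*where $K$ depends only on $F$. In case (a), $b_\ell\ge b/\ell$ for a constant $b>0$, and the support of $f$ lies in a ball independent of $\ell$.*

*Proof in case (a).* For almost all weights, the input of each unit vanishes only on a null set of $z$, so the parameter derivatives exist almost everywhere. Translate $z^*$ to zero, and number the unit with zero input as the first. Near zero,

$$F(z)=F(0)+A_1(z_1)_++\sum_{i\ge2}A_iz_i .$$

For $i=1$ and for active units, $A_i$ is the $i$th column of $VD^LW^L\cdots D^2W^2$, where $D^l$ selects the active units of layer $l$. For the other units $A_i=0$.

Each $m\times m$ minor of this matrix is a non-zero polynomial in the weights, as one sees by routing $m$ disjoint paths through active units. There are finitely many activation patterns. So for almost all weights $A_1\ne0$, and $A_1+\sum_{i\ge2}\xi_iA_i=0$ for some numbers $\xi_i$.

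Use the volume-preserving coordinates $t=z_1$ and $y_i=z_i-\xi_it_+$ for $i\ge2$. On a small box $|t|\le r$, $|y_i|\le r$, the action $F$ depends only on $y$. Let

$$K_\ell(t)=\frac1r\sum_{j<\ell}(2j+1)\,\mathrm{Le}_j(1-2t/r),$$

where $\mathrm{Le}_j$ are the Legendre polynomials. By their orthogonality, $\int_0^rK_\ell\,q=q(0)$ for every polynomial $q$ of degree less than $\ell$, and $\int_0^rK_\ell^2=\ell^2/r$.

Set $f=\operatorname{sgn}(t)K_\ell(|t|)$ on the box and $f=0$ elsewhere. For fixed $y$, a polynomial in $z$ of degree less than $\ell$ restricts to one such polynomial for $t\geq0$ and another for $t\leq0$. They agree at $t=0$, so their contributions cancel. Thus $f$ is hidden to order $\ell$.

Let $\vartheta$ be the bias of the first unit and $e=A_1/|A_1|$. Then $\partial_\vartheta F$ is bounded, and equals $A_1\mathbf 1_{t>0}$ on the box. Finally,

$$\int f\,e^\top\partial_\vartheta F\,\mathrm dz=|A_1|(2r)^{k-1},\qquad\|f\|_2^2=2(2r)^{k-1}\ell^2/r .$$

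*Proof in case (b).* Write $F(z)=\tilde F(h)$, where $h=\sigma(z+b^1)$ and $\tilde F(h)=H(Wh+b')$. Here $H$ is the rest of the network, and is the identity if $L=1$. Let $\bar h=\sigma(b^1)$ and $A(h)=\partial_1H_1(Wh+b')$. By analyticity, the following hold on an open set of weights of full measure:

- $\sigma'(b^1_i)\ne0$ for all $i$;
- $A(\bar h)\ne0$;
- every set of columns of $D\tilde F(\bar h)$ has the largest rank that it attains for any weights.

A change in $h$ can be absorbed into $b'$, so these ranks are also constant for $h$ near $\bar h$.

Since $k>m$, there is a minimal dependent set $I$ of columns, and we may assume $1\in I$. Near $\bar h$ there is then a unique analytic vector field $X$, supported on the coordinates in $I$, with $X_1=1$ and $D\tilde F\,X=0$. By minimality, $X_i\ne0$ for all $i\in I$.

Let $\bar h+u(t)$ be the integral curve of $X$ through $\bar h$, so that $u_1(t)=t$. Along it $z_i(t)=f_i(u_i(t))$, where $f_i(x)=\sigma^{-1}(\bar h_i+x)-b^1_i$ is defined by the local inverse of $\sigma$. Each $f_i$ is transcendental.

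We claim that, for almost all weights, $t$ and the germs $z_i(t)$, $i\in I$, are algebraically independent. This is a Borel condition, since their Taylor coefficients are continuous in the weights. For a positive diagonal matrix $\Lambda$, consider the diffeomorphism of the weights given by

$$(W,b')\mapsto\big(W\Lambda^{-1},\ b'+W\bar h-W\Lambda^{-1}\bar h\big).$$

It preserves the three properties above and changes the curve to $\bar h+\Lambda u(t)$. So $z_i$ becomes $f_i(\lambda_iu_i(t))$, up to a rescaling of $t$. Apply part 2 of Lemma 2 to each $i\in I$ in turn, with $R$ generated by all the $u_j$ and the $z_j$ already treated. This gives independence for almost every $\Lambda$. The claim follows by Fubini's theorem, as in Step 4 of Appendix B.

Now take analytic coordinates $(t,y)$ near $z=0$, where $t=h_1-\bar h_1$ and $y$ labels the integral curves of $X$, with $y=0$ for the curve above. Then $F$ and the $z_i$ with $i\notin I$ depend only on $y$. For a small $r$, let $\mathcal V_y\subset L^2[-r,r]$ be spanned by the monomials of degree less than $\ell$ in the functions $z_i(\cdot,y)$, $i\in I$.

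At $y=0$ these monomials are linearly independent. Moreover, the two functions

$$A=\partial F_1/\partial b'_1,\qquad Ah_1=\partial F_1/\partial W_{11}$$

cannot both lie in $\mathcal V_0$, since $t$ would then be a rational function of the $z_i$. Let $\phi=\partial_\vartheta F_1$ be one that does not.

Let $q_y$ be the component of $\phi(\cdot,y)$ orthogonal to $\mathcal V_y$. For $y$ near zero, $q_y(t)$ is continuous in $(t,y)$ and $q_y\neq0$. Define $f$ on a small box by $f\,\mathrm dz=q_y(t)\,\mathrm dt\,\mathrm dy$, and as zero elsewhere. Then $f$ is hidden to order $\ell$, and

$$\int f\phi\,\mathrm dz=\int\|q_y\|^2\,\mathrm dy>0.$$

Take $e=e_1$. The growth bound on $\partial_\vartheta F$ holds because $\sigma'$ is bounded. $\square$

### D.3. Gradient Flow

In case (a) take $\ell=2\lfloor d/64\rfloor$. In case (b) fix an even $\ell>16p$. For small $c_0$ and large $d$, both choices give $(16\ell/d)^{\ell/2}\le\tau^{-8}$.

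Take $f,e,\vartheta$ from Lemma 4. Scale $f$ so that $\int f^2/p_d=1$, and put $\epsilon=ef/p_d$. Then $\mathbb E|\epsilon(Us)|^2=1$, and $\|f\|_1\le1$ by the Cauchy–Schwarz inequality. The densities $p_d$ are bounded below on the support of $f$, uniformly in large $d$, so $\|f\|_2$ is bounded below. After reducing $c_0$ if necessary,

$$|B_\vartheta(w_0)|=\int f\,e^\top\partial_\vartheta F\,\mathrm dz\ge\beta .\tag{8}$$

Evaluating the critic along the policy, define $\zeta(w)=\mathbb E[(G^w-G^{w_0})^\top\epsilon(Us)]$. Expanding the square in $\mathcal E$ gives

$$\mathcal E(w_0)-\mathcal E(w)\le\zeta(w).$$

Apply Lemma 3 to the gradient and to the Hessian of $w\mapsto e^\top G^w(s,a)$ at $w_0$. By Markov's inequality, with probability at least $1-2\tau^{-4}$, both $|\nabla\zeta(w_0)|$ and $|\nabla^2\zeta(w_0)|$ are at most $M\tau^{-2}$. The third derivative of $\zeta$ is bounded by $M$ for $|w-w_0|\le1$. So for $\Delta=|w-w_0|\le1/\tau$, Taylor's theorem gives

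$$\mathcal E(w_0)-\mathcal E(w)\le M\tau^{-2}\left(\Delta+\tfrac12\Delta^2\right)+\tfrac16M\Delta^3\le2M\tau^{-3}.\tag{9}$$

Along the flow, the Cauchy–Schwarz inequality gives

$$|w_t-w_0|^2\le t\int_0^t|\dot w|^2=t\,\big(\mathcal E(w_0)-\mathcal E(w_t)\big).$$

If $|w_t-w_0|$ first reaches $1/\tau$ at time $t$, Equation 9 therefore forces $t\ge\tau/(2M)$. With the penalty, this distance is never reached, because there the penalised error exceeds its initial value by at least $\frac\alpha2\tau^{-2}-2M\tau^{-3}>0$.

While $|w_t-w_0|\le1/\tau$, we have $|G^{w_t}-G^{w_0}|\le M/\tau$. Since $\mathbb E|Us|\le\sqrt k$,

$$|B_\vartheta(w_t)-B_\vartheta(w_0)|\le K(1+\sqrt k)\,M/\tau .$$

Together with Equation 8, this proves Equation 5 with $C_0=K(1+\sqrt k)$. $\square$
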